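# The Cost of Pricing against a Learning Retailer: Polylogarithmic for Continuous Demand, $T^{1/3}$ for Discrete Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier sets a wholesale price in each of $T$ periods for a retailer who estimates demand from data that she never sees. Zhao, Zhu, and Haskell (2022) obtained dynamic regret bounds between $T^{2/3}$ and $T^{11/12}$ against standard data-driven retailers and asked for lower bounds.

We give one deterministic policy that knows neither the demand distribution nor the retailer's method. Against sample average approximation, its regret is polylogarithmic for every continuous demand distribution with bounded support, with no smoothness or shape assumption. If demand has atoms of mass at most $m$, its regret is $\tilde O(1+(mT)^{1/3})$. This is minimax optimal up to logarithmic factors. For every nondegenerate finitely supported distribution, regret of order $T^{1/3}$ is unavoidable even if the supplier knows both the distribution and the retailer's method. The policy also handles seasonal demand and distributionally robust, maximum likelihood, operational statistics, and Bayesian retailers.

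At the managerial level, the polynomial part of the supplier's loss is caused by lumpy demand, and it disappears when demand is continuous.

## 1. Introduction

When a retailer orders with a statistical algorithm, the demand curve that he presents to his supplier shifts with every new observation. Zhao et al. (2022) formulated the supplier's side of this problem. In each period the supplier (she) posts a wholesale price, and the retailer (he) places the newsvendor order for his current estimate of the demand distribution. She sees only the orders. Her regret is measured against a clairvoyant who knows his estimate and posts the best price in every period.

Their analysis bounds the total movement of the estimates by a variation budget. A budget treats the retailer as an adversary, and an adversary with a budget of one already forces regret of order $\sqrt T$ (see Section 1.2). This leaves the underlying question open: *How much must the supplier lose because the retailer is learning, and can she hold her loss to that level without knowing how he learns?*

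There are two obstacles.

1. **Expensive experiments.** Just above the best price, the order may fall by a constant amount. Locating that price by trial and error then has a constant cost, and the answer soon expires.
2. **A moving curve.** An empirical demand curve built from $t$ observations has up to $t$ pieces, and all of them move. The supplier sees one point per period. For polylogarithmic regret she must stay within roughly $1/t$ of the maximum profit.

### 1.1. Our Contributions

1. We identify a property shared by standard learning rules: the estimated probability of an interval moves slowly when that probability is small. Under this property, our policy has regret $\tilde O(1+(mT)^{1/3})$ on every sample path, where $m$ measures the lumpiness of the retailer's estimates and is unknown to the supplier (Theorem 1).
2. We prove a matching lower bound against sample average approximation (SAA). It holds distribution by distribution, for a supplier who knows everything except the realized demands (Theorem 2).
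3. We apply these results to the retailers considered by Zhao et al. (2022), including distributionally robust optimization (DRO) and maximum likelihood estimation (MLE), and to seasonal demand (Theorems 3 and 4). Lower bounds and seasonality are the two open directions named in their conclusion.

The table compares rates up to logarithmic factors. Here $M$ is the size of the support.

| Retailer | Demand | Zhao et al. (2022) | This paper |
|---|---|---|---|
| SAA | any bounded continuous law | $T^{3/4}$ | polylogarithmic |
| SAA | finite support | $M^{1/3}T^{2/3}$ | $T^{1/3}$, tight |
| SAA | uniform on $M\le T$ grid points | $M^{1/3}T^{2/3}$ | $(T/M)^{1/3}$, tight |
| DRO (KL or $\chi^2$) | density bounded above and below | $T^{11/12}$ | polylogarithmic |
| MLE | exponential or normal | $T^{3/4}$ | polylogarithmic |
| Operational statistics, Bayesian | exponential | $T^{3/4}$ | polylogarithmic |
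| MLE | Poisson | $T^{3/4}$ | $T^{1/3}$ |

The earlier bounds suggest that continuous demand is the harder case. The order is in fact the reverse.

### 1.2. Related Works

**Learning in Supply Chain Contracts:** The model and the benchmark are those of Zhao et al. (2022), whose rates we quote from the arXiv version. Cesa-Bianchi et al. (2022) study a related game with random costs and retail prices, under a density lower bound and a unique equilibrium. Relative to the static Stackelberg profit, they obtain regret $O(\log T)$ against an informed retailer and $\tilde O(T^{2/3})$ against a discretized empirical one. Deligiannis et al. (2026) study wholesale pricing under censored demand, which we do not treat.

**Pricing against a Moving Value:** Kleinberg and Leighton (2003) initiated the regret analysis of posted prices. Paes Leme et al. (2021) let a unit-demand buyer's value move by at most $\varepsilon$ per period. The optimal loss per period is $\tilde\Theta(\varepsilon^{1/2})$ for adversarial movement and $\tilde\Theta(\varepsilon^{2/3})$ for martingale movement. Their adversarial bound with $\varepsilon=1/T$ is the $\sqrt T$ barrier mentioned above. Du et al. (2026) obtain $\Theta(T^{1/3})$ for a Bayesian unit-demand buyer when serving costs are low.

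The exponent $1/3$ is therefore known for a single moving threshold, and our lower bound adapts the block argument of these two papers. Our upper bound must follow an entire curve, and its polylogarithmic regime has no counterpart in their models.

**Bandits and Approximation:** Our tree search follows the zooming and optimistic optimization tradition (Kleinberg et al. 2008, Munos 2011). Besbes et al. (2014) and Karnin and Anava (2016) study variation budgets. Slivkins and Upfal (2008) and Slivkins (2014) study rewards that drift like Brownian motion. We use a stronger, joint regularity in time and quantity, familiar from the sequential empirical process (Kiefer 1972). Our measurement schedule is an adaptive version of the sparse grids of Smolyak (1963), restricted to prices that are currently near optimal.

### 1.3. Organization

Section 2 gives the model. Section 3 describes a search for a stationary retailer. Section 4 extends it to a learning retailer and states the upper and lower bounds. Section 5 treats specific retailers, and Section 6 concludes. All proofs are in the Electronic Companion.

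## 2. Problem Formulation

We scale units so that the retail price and the largest possible order are both one. The production cost is $c\in[0,1)$. Let $T\ge2$ and $L=\lceil\log_2T\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Constants $C$ may change from line to line and are absolute unless stated otherwise.

### 2.1. Retailer Model

At the start of period $t$ the retailer holds a *perceived distribution* $P_t$ on $[0,1]$, which may depend on the whole past. Offered a price $w\in[0,1]$, he orders
$$q_t(w)=\min\{q\ge0: P_t([0,q])\ge1-w\}.$$
He then observes the demand $\xi_t$. We call $P_t(I)$ the *mass* of an interval $I$, and $v_t(x)=P_t([x,1])$ the *threshold* of a quantity $x$. The definition of $q_t$ gives
$$w<v_t(x)\ \Rightarrow\ q_t(w)\ge x\ \Rightarrow\ w\le v_t(x),\qquad v_t(y)\le w+P_t(\{y\})\ \text{ for } y=q_t(w).\tag{1}$$

Fix $A\ge1$. A distribution $P$ has a *step of size* $\delta>0$ if some $y>A\delta$ satisfies
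$$P([y-A\delta,y))\le\delta\le P(\{y\}).$$
Thus a step is an atom preceded by a stretch of little mass. No step is larger than the largest atom.

**Definition 1.** The sequence $P_1,\dots,P_T$ is *$(A,m)$-regular* if:

(i) for all periods $t,\tau$ with $\tau/2\le t\le2\tau$ and all intervals $I$,
$$|P_t(I)-P_\tau(I)|\le\frac A\tau\Big(1+\sqrt{|t-\tau|\,P_\tau(I)}\Big);\tag{2}$$

(ii) every step of $P_t$ has size at most $m+A/t$.

To interpret (2), note that among $h$ new observations, the number falling in an interval of mass $p$ fluctuates by about $\sqrt{hp}$, and each has weight about $1/\tau$. Regularity is preserved when $A$ increases. In our examples $A$ is polylogarithmic.

### 2.2. Supplier's Regret

The supplier chooses $w_t$ from past prices and orders and earns $(w_t-c)q_t(w_t)$. Let $R_t(x)=x(v_t(x)-c)$. By (1), the clairvoyant's profit is
$$\Phi_t=\sup_w\,(w-c)q_t(w)=\max_{x\in[0,1]}R_t(x).$$
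The dynamic regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[\Phi_t-(w_t-c)q_t(w_t)\big].$$
Each term lies in $[0,1]$.

## 3. Stationary Retailer

We first describe a search for a fixed perceived distribution, and we drop the time index. Fix a depth $K\ge1$ and a precision $\epsilon>0$, and let $g_k=2^{-k}$. All prices and endpoints of price intervals are clipped to $[0,1]$.

The search runs on $K$ binary trees of quantities. The roots, at level $0$, are the intervals $[2^{-i},2^{-i+1}]$ for $i=1,\dots,K$. Each node of level $k<K$ splits into its two halves, so level $k$ has $K2^k$ nodes. When the level is clear, we name a node by its left endpoint. Every point $y$ of a level-$k$ node $x$ satisfies
$$x\le y\le(1+g_k)x.\tag{3}$$
Each node under consideration has a *quote* $p(x)$, which estimates $v(x)$. The search uses three routines.

**Bisect$(x,W)$.** Post the midpoint of the price interval $W$. Keep the upper half of $W$ if the order is at least $x$, and the lower half otherwise. Do this $\lceil\log_2(1/\epsilon)\rceil$ times and return the final midpoint.

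**Expand$(x)$,** for a node of level $k<K$ with right child $x'$. With $W=[p(x)-4g_k,\ p(x)+g_k]$, compute
$$d=\mathrm{Bisect}(x,W)-\mathrm{Bisect}(x',W).$$
If $d>2g_k$, *discard* $x'$. Otherwise *keep* it with *decrement* $d$. The left child is always kept, with decrement $0$. Roots count as kept.

**Screen$(k)$.** The *candidates* are the roots if $k=0$, and otherwise the kept children of the active nodes of level $k-1$. With $\ell_{-1}=0$, set
$$\ell_k=\max\Big\{\ell_{k-1},\ \max_{\text{candidates }x}x\big(p(x)-c-2g_k\big)\Big\}.$$
A candidate is *active* if $x(p(x)-c+4g_k)\ge\ell_k$. The *standby price* starts at $1$. Whenever $\ell_k>\ell_{k-1}$, it is reset to $p(x)-2g_k$ for a maximizing $x$. Screening posts no prices.

To state what screening achieves, define
$$\Psi(\gamma)=\max\{y(v(y)-c-\gamma): y\in\{0\}\cup[g_K,1]\}.$$
Call a node $x$ *$\gamma$-good* if $x(v(x)-c+\gamma)\ge\Psi(\gamma)$. This says that $x$ is optimal up to errors of $\gamma$ in the thresholds. A $\gamma$-good node is also $\gamma'$-good for $\gamma'\ge\gamma$.

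**Lemma 1.** *Suppose that levels $0,\dots,k$ have been screened, that each candidate of level $j$ had a quote within $g_j$ of its threshold, and that all active nodes of levels less than $k$ have been expanded. Suppose also that each discarded child $x'$ of a level-$j$ node $x$ has $v(x)-v(x')>g_j$. Then:*

*(i) $\Psi(4g_k)\le\ell_k\le\Psi(g_k)$.*

*(ii) Every active node of level $k$ is $5g_k$-good.*

*(iii) If a kept node of level at least $k$ is $g_k$-good, then its level-$k$ ancestor is active.*

**Lemma 2.** *If $x$ is $\gamma$-good, then $v(x)\ge c-\gamma$ and $R(x)\ge\Phi-2\gamma-g_K$. Moreover, any price $w\ge v(x)-\gamma$ has regret at most*
$$5\gamma+g_K+(w-c)^+(x-q(w))^+.$$

We call the last term the *overshoot loss*. Level $k$ needs $\tilde O(2^k)$ expansions, and each costs $\tilde O(2^{-k})$ apart from overshoot losses. Lemma 5 below shows that those losses total $\tilde O(1)$. A stationary retailer therefore causes polylogarithmic regret.

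## 4. Learning Retailer

We now keep the quotes current while $P_t$ moves, still using only $\tilde O(2^k)$ measurements of cost $\tilde O(2^{-k})$ at level $k$.

Time is divided into *phases*. A phase has $2^K$ *rounds*, and a round has $B=60L$ periods. A second parameter $J\le K$ is the deepest level whose thresholds are measured repeatedly.

### 4.1. Measuring a Threshold Cheaply

Bisecting on a good node $r$ can incur a constant overshoot loss. We pay this loss only on the first measurement. At that time we also find a *beacon*: a quantity $y\ge r$ whose threshold is slightly lower. The mass between $r$ and $y$ is small, so by (2) it barely changes. Later we bisect on $y$, at prices for which the retailer still orders at least about $r$.

**Read$(r)$,** for a node of level $k$, with $g=g_k$ and $p=p(r)$:

1. If $p\le8g$, return $\mathrm{Bisect}(r,[0,1])$.
2. Otherwise, if $r$ has no beacon, build one:
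   - Let $a=\mathrm{Bisect}(r,[p-g,p+g])$. Post $a-6g$, and let $y$ be the order.
   - Let $a'=\mathrm{Bisect}(y,[p-8g,p+g])$. Post $a'+2g$, and let $z$ be the order.
   - If $z<r-3Ag$, *abort*. Otherwise store the beacon $y$ with *offset* $o=a-a'$, and return $a$.
3. Otherwise return $o+\mathrm{Bisect}(y,[p-o-g,\ p-o+g])$.

An abort certifies a step of size $3g$. This is how the policy adapts to $m$.

### 4.2. Tracking All Relevant Thresholds

By (2), the difference between two nearby thresholds changes slowly, while the difference between distant ones can change quickly. We measure many slow differences rarely and a few fast differences often.

Fix a level $k\le J$, an active node $x$ of that level, and the current round. For $j=0,\dots,k$, let $u_j$ be the level-$j$ ancestor of $x$. Divide the phase into consecutive blocks of $2^{K-k+j}$ rounds, and let $D_j$ be the block containing the current round. As $j$ grows, $u_j$ shrinks and $D_j$ grows.

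The *representative* $r_j$ of $(k,u_j,D_j)$ is the first level-$k$ descendant of $u_j$ found active during $D_j$, with ties going to the smallest. Since $u_k=x$, we have $r_k=x$. Hence
$$v_t(x)=v_t(r_0)+\sum_{j=1}^k\big[v_t(r_j)-v_t(r_{j-1})\big].\tag{4}$$
The *links* of $x$ are stored measurements of these terms.

- Link $0$ is $\mathrm{Read}(r_0)$, stored under the key $(k,u_0,D_0)$.
- Link $j\ge1$ is $\mathrm{Read}(r_j)-\mathrm{Read}(r_{j-1})$, stored under the key $(k,u_j,D_{j-1})$. This key determines both representatives.

Each key is measured at most once, and nodes with the same key share the measurement. A tree has $2^k$ keys with $j=0$, and $2^j\cdot2^{k-j+1}$ keys for each $j\ge1$. Thus level $k$ has at most $K(2k+1)2^k$ links in a phase.

When the algorithm marks a node as *tracked*, its quote becomes the sum of its links. An untracked root has quote $1/2$. Any other untracked kept node has its parent's quote minus its own decrement.

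### 4.3. Algorithm and Regret Bound

**Algorithm 1: Sparse-Grid Tracking (SGT).** The inputs are $T$, $c$, and $A$. Set $J_0=L$, and repeat the following until the horizon ends.

1. Let $t_0$ be the current period and $\eta=A/t_0$. Choose the largest $K\ge1$ such that, with $J=\min\{K,J_0\}$ and $\epsilon=2^{-K-12}/L$,
$$6\eta\sqrt{B\,2^{K-J}}\le\epsilon.\tag{5}$$
If there is no such $K$, post price $1$ for one period and repeat this step.
2. Start a phase with no stored expansions, beacons, representatives, or links. In each round, mark all nodes untracked, reset the standby price to $1$, and loop over $k=0,\dots,K$:
   - Run Screen$(k)$.
   - If $k\le J$, appoint the missing representatives for the active nodes of level $k$. If one of their links is missing, measure one such link and leave the loop. Otherwise mark these nodes tracked.
   - If $k<K$ and some active node of level $k$ is unexpanded, expand one such node and leave the loop.

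   After the loop, post the standby price for the rest of the round.
3. If Read aborts at level $k$, end the phase at once and set $J_0=k-1$.

Condition (5) implies $B2^K\le t_0$, $K+1\le L$, and $\eta\le\epsilon$. A bisection therefore takes at most $14L$ periods. A measurement uses at most four bisections and four other prices, so it fits in one round.

**Theorem 1.** *On every sample path on which $P_1,\dots,P_T$ is $(A,m)$-regular, SGT with input $A$ satisfies*
$$\mathrm{Reg}(T)\le C A^2L^6\big(1+(mT)^{1/3}\big).$$

### 4.4. Proof Outline of Theorem 1

Fix a phase, and let $e_k=\epsilon\,2^{(J-k)^+/2}$. This sequence is nonincreasing, and
$$\epsilon\le e_k\le2^{-12}g_k/L\qquad(0\le k\le K).\tag{6}$$
The first lemma shows that movement is controlled by the product of duration and mass.

**Lemma 3.** *Let two periods lie in a common block of $2^{K-i}$ rounds. If an interval has mass at most $25g_j$ in one of them, then its two masses differ by at most $e_{i+j}$. In particular, no threshold moves by more than $\epsilon$ within a round.*

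In the next lemma, quote errors and goodness refer to the first period of the current round.

**Lemma 4.** *The following hold for every operation at level $k$.*

*(i) After Expand$(x)$, the mass of $[x,x')$ exceeds $g_k$ throughout the phase if $x'$ is discarded. If $x'$ is kept, this mass stays at most $3g_k$ and within $5e_k$ of the decrement.*

*(ii) A stored beacon $y$ of $r$ satisfies $y\ge r$. In every period $t$ of the phase, $P_t([r,y))$ is at most $7g_k$ and within $5e_k$ of the offset, and every price $w\le v_t(y)+3g_k/2$ draws an order of at least $r-3Ag_k$.*

*(iii) A link is within $15e_k$ of its term in (4) throughout the block in its key.*

*(iv) Every quote used by Screen or Expand has error at most $g_k$.*

*(v) Every node $x$ that is read or expanded is $26g_k$-good. A price posted in period $t$ by Expand$(x)$, or by case 2 or 3 of Read$(x)$, lies in $[v_t(x)-9g_k,\ v_t(x)+3g_k]$. In case 3, the order is at least $x-3Ag_k$.*

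*(vi) If Read aborts, then some $P_t$ in that round has a step of size $3g_k$.*

The main point is (v). A representative may have been appointed long ago, yet it is still near optimal whenever it is needed.

**Lemma 5.** *In a phase, the overshoot losses of all expansions and beacon constructions at a given level total $O(L^2)$.*

**Proposition 1.** *Every phase, complete or not, has regret $O(AL^4)$.*

Theorem 1 follows by counting phases. Up to factors of $A$ and $L$, a complete phase starting at time $t$ lasts at least $\min\{t,(t^2/m)^{1/3}\}$ periods.

**Remark 1.** If SGT starts with $J_0=0$, it builds no beacons, and $e_k=\epsilon$ for all $k$. Lemma 3 then needs only the weaker bound $|P_t(I)-P_\tau(I)|\le A(1+\sqrt{|t-\tau|})/\tau$. Under this bound alone, the same proof gives regret $O(A^2L^6T^{1/3})$.

### 4.5. Lower Bound

Let demand be i.i.d. with law $F$ on $[0,1]$. Put
$$v^*(x)=F([x,1]),\qquad R^*(x)=x(v^*(x)-c),\qquad \Phi^*=\max_xR^*(x).$$
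Thus $\Phi^*$ is the supplier's Stackelberg profit when both firms know $F$. For $\gamma>0$, call $x$ *central* if $R^*(x)\ge\Phi^*-\gamma$. Call $F$ *$\gamma$-interior* if every central $x$ has $x\ge\gamma$ and $\gamma\le v^*(x)\le1-\gamma$.

**Theorem 2.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $F$ be $\gamma$-interior and finitely supported, with every atom of mass at least $m$, and let $mT\ge C_\gamma L$. Suppose that $P_t$ is the empirical distribution of $\xi_1,\dots,\xi_{t-1}$. Then every policy, including randomized policies that know $F$ and the retailer's rule, has*
$$\mathbb E\,\mathrm{Reg}(T)\ge(mT)^{1/3}/C_\gamma.$$

## 5. Examples of Retailer's Strategies

In each regularity statement below, the input $A=L^3$ is valid for all large $T$. The supplier therefore need not know which of these retailers she faces. The initial belief $P_1$ is arbitrary.

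### 5.1. Sample Average Approximation

Here $P_t$ is the empirical distribution of the past demands. We allow seasonality: the demands are independent, lie in $[0,1]$, and have laws that repeat with period $S$. Let $F$ be the average law over one cycle, and let $m_F=\max_yF(\{y\})$.

**Proposition 2.** *With probability at least $1-1/T$, SAA is $(C(S+L),2m_F)$-regular.*

**Theorem 3.** *Against SAA, SGT with $A=C(S+L)$ has*
$$\mathbb E\,\mathrm{Reg}(T)=O\big((S+L)^2L^6\,(1+(m_FT)^{1/3})\big).$$
*For i.i.d. demand and fixed $c$, the following hold.*

*(i) For every continuous $F$, the expected regret is $O(\log^8T)$, and the expected profit is at least $T\Phi^*-O(\log^8T)$.*

*(ii) Let $F$ have finite support, and suppose that its smallest support point does not maximize $R^*$. Then the optimal expected regret is $\tilde\Theta(T^{1/3})$, whether or not the supplier knows $F$.*

*(iii) Let $\mathrm{Reg}^*(m,T)$ be the minimax expected regret over all $F$ with $m_F\le m$. Then, uniformly in $m\in[0,1]$,*
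$$1+\mathrm{Reg}^*(m,T)=\tilde\Theta\big(1+(mT)^{1/3}\big).$$

By (i), the supplier earns her full-information profit up to a polylogarithmic total, although neither firm knows $F$. The condition in (ii) excludes the case in which it is optimal to charge almost the retail price for the demand that is certain to occur.

### 5.2. Distributionally Robust Optimization

Let demand be i.i.d., let $n=t-1$, and fix $\rho>0$. The retailer orders the smallest maximizer of $U_t(q)-wq$, where
$$U_t(q)=\min\Big\{\frac1n\sum_{i=1}^n\omega_i\min\{q,\xi_i\}:\ \omega\ge0,\ \sum_i\omega_i=n,\ \sum_i\phi(\omega_i)\le\rho\Big\}.$$
This is the $\phi$-divergence ball of radius $\rho/n$ used by Zhao et al. (2022). We assume that $\phi$ is convex and $C^3$ near $1$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. After subtraction of a linear term, this includes the KL, $\chi^2$, and Hellinger divergences.

The function $U_t$ is concave with slopes in $[0,1]$. The retailer therefore fits Section 2.1, with $v_t$ equal to the left derivative of $U_t$ on $(0,1]$.

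**Proposition 3.** *Suppose that $F$ has a density on $[0,1]$ that is bounded above and away from zero. With probability at least $1-1/T$, DRO is $(CL,0)$-regular. If instead $F$ has finite support, then with the same probability DRO satisfies the bound in Remark 1 with $A=CL$. Here $C$ depends on $F$, $\phi$, and $\rho$.*

### 5.3. Parametric Approach

Let demand be i.i.d. Poisson, exponential, or normal with known variance. As in Zhao et al. (2022), orders are capped, and we scale the cap to one. Thus $P_t$ is the fitted law clipped to $[0,1]$. The MLE retailer fits the sample mean.

For exponential demand, the operational statistics and Bayesian orders in Zhao et al. (2022) both have the form $\Sigma_t(w^{-1/\nu_t}-1)$ before capping. Here $\Sigma_t=\sum_{i<t}\xi_i+O(1)$ and $\nu_t=t+O(1)$. These are the newsvendor orders for the survival function $(1+x/\Sigma_t)^{-\nu_t}$.

**Proposition 4.** *With probability at least $1-1/T$, each of these retailers is $(CL^2,0)$-regular for exponential or normal demand, and MLE is $(CL^2,1)$-regular for Poisson demand. Here $C$ depends on the model parameters.*

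Theorem 1 and Propositions 3 and 4 give the following, since an event of probability $1/T$ adds at most one to the expected regret.

**Theorem 4.** *SGT with $A=L^3$ has polylogarithmic expected regret against DRO under the density condition, and against the parametric retailers with exponential or normal demand. Its expected regret is $\tilde O(T^{1/3})$ against Poisson MLE. If started with $J_0=0$, it also has expected regret $\tilde O(T^{1/3})$ against DRO with finitely supported demand.*

## 6. Conclusion

Up to logarithmic factors, the worst-case cost of pricing against an SAA retailer is $1+(mT)^{1/3}$, where $m$ bounds the atoms of demand. One policy attains this rate and also serves against the other standard learning rules. For example, if demand has a bounded density and the retailer records it in lots of size $\Delta$, the regret is $\tilde O(1+(\Delta T)^{1/3})$.

Our constants and logarithmic powers are large, so the results identify rates and do not establish an advantage at short horizons. The guarantees also require regularity and do not cover arbitrary belief sequences. The exact logarithmic factors, the rate for each individual mixed distribution, and censored demand remain open.

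# Electronic Companion

## EC.1. Additional Material for Section 3

### Proof of Lemma 1

(i) A candidate of level $j\le k$ satisfies
$$x(p(x)-c-2g_j)\le x(v(x)-c-g_j)\le\Psi(g_k).$$
Since $\Psi\ge0$, the upper bound follows.

For the lower bound, assume $\Psi(4g_k)>0$ and put $\theta=c+4g_k$. Let $y$ attain $\Psi(4g_k)$. A maximizer exists because $v$ is upper semicontinuous. Then $0<v(y)-\theta\le1$. By (3), every level-$j$ node $x$ containing $y$ satisfies
$$\Psi(4g_k)=y(v(y)-\theta)\le x(v(y)-\theta+g_j).\tag{7}$$

Follow a nested sequence of nodes containing $y$ down from a root. None is discarded. Otherwise its parent $x$, of level $j$, would have $v(x)>v(y)+g_j$, and (7) would contradict the choice of $y$. Hence one of two cases occurs.

- The level-$k$ node $x$ is a candidate. Then $\ell_k\ge x(v(x)-c-3g_k)=x(v(x)-\theta+g_k)$.
- A node $x$ of level $j<k$ is an inactive candidate. Then $\ell_k\ge\ell_j>x(v(x)-c+3g_j)$.

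In both cases, (7) and $v(x)\ge v(y)$ give $\ell_k\ge\Psi(4g_k)$.

(ii) An active node has $x(v(x)-c+5g_k)\ge\ell_k\ge\Psi(4g_k)\ge\Psi(5g_k)$.

(iii) Let $r$ be the given node and let $x$ be its ancestor at a level $j\le k$. Since $r$ is $g_j$-good, $0\le v(r)-c+g_j\le2$. By (3) and (i),
$$x(p(x)-c+4g_j)\ge x(v(r)-c+3g_j)\ge r(v(r)-c+g_j)\ge\Psi(g_j)\ge\ell_j$$
whenever $x$ is a candidate. All ancestors of $r$ are kept, so induction on $j$ shows that those of level at most $k$ are active. ∎

### Proof of Lemma 2

The first two claims follow from $\Psi(\gamma)\ge0$ and $\Psi(\gamma)\ge\Phi-\gamma-g_K$. Now write
$$(w-c)q(w)=(w-c)x+(w-c)(q(w)-x).$$
The first term is at least $R(x)-\gamma$. The second is at least $-(w-c)(x-q(w))^+$ if $w\ge c$. If $w<c$, it is at least $w-c\ge-2\gamma$. ∎

## EC.2. Additional Material for Section 4

### Proof of Lemma 3

All periods of the phase lie in $[t_0,2t_0)$. We may therefore apply (2) with $\tau$ equal to either period, and $A/\tau\le\eta$. By (5), the difference of masses is at most
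$$\eta\big(1+5\sqrt{B2^{K-i-j}}\big)\le6\eta\sqrt{B2^{K-J}}\;2^{(J-i-j)^+/2}\le e_{i+j}.$$
For the last claim, take $i=K$ and $j=0$. ∎

We also use the following consequence of the case $i=0$ and (6).

$(\ast)$ *If an interval has mass at least $2g_k-4\epsilon$ in one period, then its mass exceeds $3g_k/2$ throughout the phase.*

Indeed, a mass of at most $3g_k/2$ in any period would keep the mass at most $3g_k/2+e_k$ in all periods.

### Proof of Lemma 4

We use induction over the operations in the order in which they are performed. Write $g=g_k$. The symbols $v$, $R$, and $\Psi$ without a time index refer to the first period of the current round. We use (6) without comment.

**Bisection.** By (1) and Lemma 3, a price that draws an order of at least $x$ is at most $v(x)+\epsilon$. Any other price is at least $v(x)-\epsilon$. Hence $\mathrm{Bisect}(x,W)$ returns a value within $2\epsilon$ of the point of $W$ closest to $v(x)$.

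**Quotes.** By (4) and part (iii) for earlier links, a tracked node of level $j$ has quote error at most $15(j+1)e_j$. By part (i) for earlier expansions, each decrement below it adds at most $5e_j$. If the deepest tracked ancestor of a kept node, possibly the node itself, has level $j$, then its quote error is at most
$$15Le_j\le2^{-8}g_j.\tag{8}$$
If $j=J$, the error is at most $15L\epsilon\le g_K$.

A candidate of level $k\ge1$ has a tracked ancestor at level $\min\{k-1,J\}$. An untracked root has error at most $1/2$. This proves (iv). Together with (i), it shows that Lemma 1 applies to each screening.

**Expansions.** The expanded node $x$ is active, so it is $5g$-good. By (iv), the window $W$ contains $v(x)$ and lies in $[v(x)-5g,v(x)+2g]$. This gives (v) for Expand.

The left end of $W$ is either $0$ or at most $v(x)-3g$. Let $d_0$ be $v(x)$ minus the point of $W$ closest to $v(x')$. Then $|d-d_0|\le4\epsilon$ and $d_0\le v(x)-v(x')$, with equality in the latter if $d_0<3g$.

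If $d>2g$, the mass of $[x,x')$ is at least $2g-4\epsilon$, and $(\ast)$ applies. If $d\le2g$, the mass equals $d_0\le2g+4\epsilon$, and it changes by at most $e_k$ during the phase. This proves (i).

Summing (i) along a path gives a further fact: the mass between any two kept descendants of a level-$j$ node is at most $\sum_{i\ge j}3g_i\le6g_j$ throughout the phase.

**Representatives.** Suppose that the representative $r$ of $(k,u_j,D_j)$ is read on behalf of an active node $x$. Let $\tau$ be the first period of the round in which $r$ was appointed, and put $\Delta=v-v_\tau$. Both rounds lie in $D_j$, and the mass between $r$ and $x$ is at most $6g_j$. Lemma 3 gives
$$|\Delta(r)-\Delta(x)|\le e_k,\qquad|\Delta(x)|\le e_{k-j}.$$
By (3), $|x-r|\le g_jr$. Therefore
$$|r\Delta(r)-x\Delta(x)|\le re_k+rg_je_{k-j}\le rg.$$

The node $r$ was $5g$-good in period $\tau$, so $R_\tau(r)\ge R_\tau(x)-5g(r+x)$. The node $x$ is $5g$-good now, so $R(x)\ge\Psi(5g)-5gx$. Using $x\le2r$, we obtain
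$$R(r)\ge R(x)-5g(r+x)-gr\ge\Psi(5g)-26gr.$$
Thus $r$ is $26g$-good now.

If $k\ge5$, then $r$ is $g_{k-5}$-good. By Lemma 1(iii), its ancestor at level $k-5$ is active. That ancestor is tracked, because the loop has passed its level. If $1\le k<5$, the root of $r$ is tracked, because $\ell_0=0$ and all roots are active. By (8),
$$|p(r)-v(r)|\le g/8\qquad\text{whenever }k\ge1.\tag{9}$$
At level $0$, Read always takes case 1.

**Building a beacon.** By (9), $|a-v(r)|\le2\epsilon$. Since $p>8g$, the price $a-6g$ is positive. Let $t_1$ be the period in which it is posted. It is below $v_{t_1}(r)$, so (1) gives $y\ge r$ and
$$v(r)-6g-3\epsilon\le v(y)\le v(r).$$
The second window therefore contains $v(y)$, and $|a'-v(y)|\le2\epsilon$. Lemma 3 now gives the claims about mass and offset in (ii). All prices used lie in the range stated in (v).

Let $t_2$ be the period in which $\min\{1,a'+2g\}$ is posted, and suppose that there is no abort. If $z=0$, every order is at least $z\ge r-3Ag$. If $z>0$, the price was below $1$, so
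$$v_{t_2}(z)\ge a'+2g\ge v_{t_2}(y)+2g-3\epsilon.$$
By $(\ast)$, $v_t(z)>v_t(y)+3g/2$ throughout the phase. Every price at most $v_t(y)+3g/2$ then draws an order of at least $z\ge r-3Ag$. This proves (ii).

**Aborts.** Suppose that $z<r-3Ag$. Then $z<r$, so (1) gives $v_{t_2}(r)\le a'+2g$, and hence $v(y)\ge v(r)-2g-3\epsilon$. By the last part of (1),
$$P_{t_1}(\{y\})\ge v_{t_1}(y)-(a-6g)\ge4g-6\epsilon\ge3g.$$
Also $0\le z<y-3Ag$, so $v_{t_2}(y-3Ag)\le a'+2g$. Consequently
$$P_{t_1}([y-3Ag,y))\le2g+4\epsilon\le3g.$$
This is a step of size $3g$, which proves (vi).

**Using a beacon.** By (9) and (ii), $|p-o-v(y)|\le g/4$. The window in case 3 thus contains $v(y)$, and its prices are within $5g/4$ of $v(y)$. With (ii), this completes (v).

**Links.** In every case, Read$(r)$ returns $v(r)$ with error at most $2\epsilon+5e_k\le7e_k$. A new link therefore has error at most $14e_k$.

Link $0$ concerns a mass of at most $1$ over $2^{K-k}$ rounds. Link $j\ge1$ concerns a mass of at most $6g_{j-1}$ over $2^{K-k+j-1}$ rounds. In either case, Lemma 3 bounds the movement during the block by $e_k$. This proves (iii). ∎

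### Proof of Lemma 5

Fix the level $k$ and put $g=g_k$. A node is expanded at most once and undergoes at most one beacon construction. These operations use at most $2B$ periods.

For each node $x$ that has such periods, let $t_x$ be the one with the largest overshoot loss. Denote its price and order by $w_x$ and $q_x$. By Lemmas 3 and 4, $x$ is $27g$-good in period $t_x$, and $w_x\le v_{t_x}(x)+3g$.

Let $N_\zeta=\{x:q_x<\zeta\le x\}$. Then
$$\sum_x(w_x-c)^+(x-q_x)^+=\int_0^1\sum_{x\in N_\zeta}(w_x-c)^+\,d\zeta.$$
It suffices to show that the integrand is $O(L)$.

Suppose that $N_\zeta$ is nonempty, and let $y$ be its largest member. Since $q_y<\zeta$, we have $v_{t_y}(\zeta)\le w_y\le v_{t_y}(y)+3g$. By Lemma 3, $[\zeta,y)$ has mass at most $4g$ throughout the phase.

Take $x\in N_\zeta$ with $x<y$, and put $\mu=v_{t_x}(x)-c$. Comparing $x$ with $y$ in the definition of goodness gives $x(\mu+27g)\ge y(\mu-31g)$. Hence $(y-x)\mu\le58gy$, and
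$$(w_x-c)^+\le\frac{61gy}{y-x}.$$

Level-$k$ nodes in $[y/2,y]$ are at least $gy/4$ apart. The $i$th of them below $y$ therefore contributes at most $244/i$. Each node below $y/2$ contributes at most $122g$, and $y$ contributes at most $1$. There are $K/g$ nodes in all, so the sum is $O(L)$. ∎

### Proof of Proposition 1

Consider a round whose loop ends at level $k$. We bound the regret of each kind of period.

- **Standby.** If $\ell_k>0$, the standby price exceeds $c$ and is below the current threshold of the node that defined it. It therefore earns at least $\ell_k$. This also holds if $\ell_k=0$. By Lemmas 1(i) and 3, the regret is at most $6g_k$.
- **Case 1 of Read.** If $k=0$, the regret is at most $g_0$. Otherwise (9) gives $v_t(r)\le9g_k$. Since $r$ is $27g_k$-good in period $t$, Lemma 2 gives $c\le36g_k$ and $\Phi_t\le64g_k$. Every price then has regret at most $100g_k$.
- **Case 3 of Read.** Lemmas 2 and 4(v) give regret $O(Ag_k)$.
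- **Expand and case 2 of Read.** The same lemmas give $O(g_k)$ plus the overshoot loss.

At most $K(2k+2)2^k$ rounds make a measurement at level $k$. By Lemma 5, they cost $O(ABL^2)$ in total. A round with no measurement reaches level $K$, so all such rounds together cost at most $2^KB\cdot6g_K=6B$. Summing over the levels gives $O(AL^4)$. ∎

### Proof of Theorem 1

If an abort occurs at level $k$, then $1\le k\le J_0$. Lemma 4(vi) and regularity give $3g_k\le m+\eta\le m+g_k$. The new value of $J_0$ therefore satisfies $2^{-J_0}=2g_k\le m$. So there are at most $L$ aborts, and at all times
$$2^{-J_0}\le\bar m:=\max\{m,1/T\}.$$

Step 1 finds no $K$ only when $t_0=O(AL^{3/2})$. Such periods cost $O(AL^{3/2})$ in total.

Otherwise (5) fails at $K+1$, which gives
$$2^{-K}=O\big(\eta L^{3/2}+L\,\eta^{2/3}\bar m^{1/3}\big).$$
Every period $t$ of the phase has $\eta\le2A/t$. The length $H=B2^K$ of a complete phase containing $t$ thus satisfies
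$$\frac1H=O\Big(\frac{A\sqrt L}{t}+\frac{A^{2/3}\bar m^{1/3}}{t^{2/3}}\Big).$$
Summing over $t$ bounds the number of complete phases by $O(AL^{3/2}+A^{2/3}(\bar mT)^{1/3})$. There are at most $L+1$ other phases. Proposition 1 finishes the proof. ∎

### Proof of Theorem 2

Let $h=2\lceil\Lambda(mT)^{2/3}\rceil$, where $\Lambda\ge1$ depends only on $\gamma$ and is chosen below. We then take $C_\gamma$ large. The periods in $(T/2,T]$ contain at least $T/(4h)$ disjoint blocks of length $h$. We show that each block has expected regret at least $\gamma m/64$, which proves the theorem.

We use the concentration bounds (12), proved independently in Section EC.3. Because $mT\ge C_\gamma L$, they give an event $E$ of probability at least $1-1/T$ on which
$$P_\tau(\{y\})\ge m/2,\qquad\|v_t-v_\tau\|_\infty\le m/16,\qquad\|v_t-v^*\|_\infty\le\gamma/4$$
for all support points $y$ and all $t,\tau$ in a common block.

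If a price $w$ draws the order $y$, the regret is $[\Phi_t-R_t(y)]+y(v_t(y)-w)$. Both terms are nonnegative. On $E$, therefore,
$$\text{regret}\ \ge\ \begin{cases}\gamma/2,&y\text{ not central},\\ \gamma\,(v_t(y)-w),&y\text{ central}.\end{cases}\tag{10}$$

**Anticipated orders.** Fix a block with first period $\tau$. Let $\bar y(w)$ be the largest support point $y$ with $v_\tau(y)>w-m/4$. On $E$, there are two cases in each period $t$ of the block.

- If $w<v_t(\bar y(w))$, the order is exactly $\bar y(w)$. Indeed, every larger support point has current threshold below $w$.
- If $w\ge v_t(\bar y(w))$, the order is either $0$, which is not central, or a smaller support point $y$. In the latter case, $v_t(y)\ge v_\tau(\bar y(w))+m/2-m/16>w+m/8$. By (10), the regret is at least $\gamma m/8$.

Condition on the demands before $\tau$ and on the supplier's random seed. Let $\bar w_t$ be the prices she would post during the block if every order equaled its anticipated value, and put $\bar y_t=\bar y(\bar w_t)$. Under the conditioning, these sequences are deterministic.

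Call $t$ a *hit* if $\bar y_t$ is central and $0<v_t(\bar y_t)-\bar w_t\le m/h$. Let $N$ be the number of periods in the block that are not hits. We claim that, on $E$, the block's regret is at least $\gamma mN/(8h)$.

If $\bar w_t\ge v_t(\bar y_t)$ for some $t$, then the first such price is actually posted, and it costs at least $\gamma m/8$. Otherwise all the prices $\bar w_t$ are posted and draw their anticipated orders. By (10), each period that is not a hit then costs at least $\gamma m/(2h)$. The claim follows in both cases.

**Hits are unlikely.** Let $t-\tau\ge h/2$ and let $\bar y_t$ be central. Conditionally, $(t-1)v_t(\bar y_t)$ is a constant plus a binomial variable with $t-\tau$ trials and success probability in $[\gamma,1-\gamma]$. Each of its values has probability $O((\gamma h)^{-1/2})$. A hit requires one of at most $mT/h+1$ values. Its probability is therefore at most
$$\frac{C(mT/h+1)}{\sqrt{\gamma h}}\le\frac12$$
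when $\Lambda$ is large enough. Thus $\mathbb EN\ge h/4$, and $\mathbb E[N\mathbf 1_E]\ge h/4-h/T\ge h/8$. The block's expected regret is at least $\gamma m/64$. ∎

## EC.3. Additional Material for Section 5

### Proof of Proposition 2

For a window of $h$ consecutive periods, let $N(I)$ count the demands in $I$. We claim that, with probability at least $1-1/T$,
$$|N(I)-hF(I)|\le b\sqrt{hF(I)}+b^2,\qquad b^2=C(S+L),\tag{11}$$
for all windows and all intervals.

Complete cycles contribute no bias to $N(I)$. The remaining periods contribute a bias of at most $\min\{h,SF(I)\}\le\sqrt{ShF(I)}$. For a fixed window and interval, Bernstein's inequality gives
$$|N(I)-\mathbb EN(I)|\le C\big(\sqrt{L\,\mathbb EN(I)}+L\big)$$
with failure probability at most $T^{-20}$. These two bounds imply (11) for that window and interval.

To make the bound uniform, cut $[0,1]$ at the quantiles of $F$ of orders $i/T$. The pieces are $O(T)$ single points and $O(T)$ open intervals of $F$-mass at most $1/T$. Every interval lies between two unions of consecutive pieces whose masses differ by at most $2/T$. A union bound over these unions and all windows proves (11).

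Let $\hat F_n$ be the empirical distribution of the first $n$ demands. For the window $(n,n+h]$,
$$\hat F_{n+h}(I)-\hat F_n(I)=\frac{[N(I)-hF(I)]-h[\hat F_n(I)-F(I)]}{n+h}.$$
After enlarging $b$ by a constant factor, we obtain, for $\tau\ge4$ and $\tau/2\le t\le2\tau$,
$$|P_\tau(I)-F(I)|\le b\sqrt{\frac{F(I)}\tau}+\frac{b^2}\tau,\qquad|P_t(I)-P_\tau(I)|\le\frac{b\sqrt{|t-\tau|F(I)}+b^2}\tau.\tag{12}$$

Any sequence satisfying (12) with $b\ge1$ is $(4b^2,2m_F)$-regular. Indeed, the first inequality gives
$$F(I)\le2P_\tau(I)+3b^2/\tau,\qquad P_\tau(I)\le2F(I)+2b^2/\tau.$$
Substituting the former into the second inequality of (12), with $|t-\tau|\le\tau$, gives (2). The latter bounds the atoms and hence the steps. For $\tau<4$, both conditions are trivial. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 1 and Proposition 2.

(i) A continuous $F$ has $m_F=0$. If $x^*$ maximizes $R^*$, then $\mathbb E\Phi_t\ge\mathbb ER_t(x^*)=\Phi^*$ for $t\ge2$. This gives the profit bound.

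(ii) Let $y_1$ be the smallest support point. Choose
$$0<\gamma<\min\{\Phi^*-R^*(y_1),\ \Phi^*/2,\ F(\{y_1\})\}.$$
A central $x$ exceeds $y_1$, so $v^*(x)\le1-\gamma$. Also $\min\{x,v^*(x)\}\ge R^*(x)\ge\gamma$. Thus $F$ is $\gamma$-interior, and Theorem 2 applies.

(iii) Let $\gamma=(1-c)^2/16$. For $m>0$, let $F$ be uniform on $\{1/M,\dots,1\}$ with $M=\lceil\max\{1/m,1/\gamma\}\rceil$. Its atoms have mass $1/M\in[\gamma m/2,m]$.

Since $1-x\le v^*(x)\le1-x+1/M$, we have $\Phi^*\ge4\gamma$. A central $x$ therefore has $x\ge3\gamma$ and $3\gamma\le v^*(x)\le1-2\gamma$. Theorem 2 gives the lower bound when $T/M\ge C_\gamma L$. In the remaining cases $mT=O(L)$, and the lower bound is trivial up to logarithmic factors. ∎

### Proof of Proposition 3

We prove a uniform version, for derivatives, of the variance expansion of robust objectives (see Duchi et al. 2021). Work on the event (11). Constants may depend on $F$, $\phi$, and $\rho$.

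Put $\lambda=\phi''(1)$, $\kappa=\sqrt{2\rho/\lambda}$, $Z=(x-\xi)^+$, and
$$G(x)=v^*(x)\,\frac{\mathbb EZ}{\sqrt{\operatorname{Var}Z}},$$
with $G(x)=0$ when the variance vanishes. We claim that, uniformly in $x$,
$$v_t(x)=\hat F_n([x,1])-\kappa n^{-1/2}G(x)+O(L/n).\tag{13}$$
The claim is trivial for $n=O(L)$, so assume that $n/L$ is large.

**Worst-case weights.** Let $\bar Z$ and $\hat\sigma^2$ be the empirical mean and variance of $Z_i=(x-\xi_i)^+$. Set $z_i=(Z_i-\bar Z)/(\sqrt n\,\hat\sigma)$, so that $\sum z_i=0$ and $\sum z_i^2=1$. Suppose that $\zeta=\max_i|z_i|$ is below a small constant. The worst-case weights at $q=x$ maximize $\sum\omega_iz_i$.

Let $\psi$ be the local inverse of $\phi'$. Then
$$\psi(u)=1+u/\lambda+O(u^2),\qquad\phi(\psi(u))=u^2/(2\lambda)+O(|u|^3).$$
Consider $\omega_i=\psi(\alpha+\beta z_i)$ for $0\le\beta\le2\kappa\lambda$. The equation $\sum\omega_i=n$ has a unique solution $\alpha\in[-\beta\zeta,\beta\zeta]$, which is continuous in $\beta$. Expanding the equation gives $\alpha=O(1/n)$. It follows that $\sum\phi(\omega_i)=\beta^2/(2\lambda)+O(\zeta)$.

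By continuity, this sum equals $\rho$ for some $\beta=\kappa\lambda+O(\zeta)>0$. The resulting weights satisfy the optimality conditions of the convex program.

Wherever $U_t$ is differentiable, its derivative is $\frac1n\sum_{i:\xi_i\ge x}\omega_i$. All indices in this sum have $Z_i=0$. Hence, for almost every such $x$,
$$v_t(x)=\hat F_n([x,1])\Big(1-\frac{\kappa\bar Z}{\sqrt n\,\hat\sigma}\Big)+O\Big(\frac{\zeta\bar Z}{\sqrt n\,\hat\sigma}+\frac1n\Big).\tag{14}$$

**Bounded densities.** Here $\mathbb EZ=\Theta(x^2)$ and $\operatorname{Var}Z=\Theta(x^3)$. For the variance lower bound, compare the events $\xi\le x/4$ and $\xi\ge x/2$.

Let $x\ge x_0=CL/n$ with $C$ large. By (11), the empirical distribution function has error $O(\sqrt{Lx/n})$ on $[0,x]$. Integrating shows that $\bar Z$ and $\hat\sigma$ have relative errors $O(\sqrt{L/(nx)})$. Thus
$$\zeta=O((nx)^{-1/2}),\qquad\bar Z/\hat\sigma=O(\sqrt x).$$
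The remainder in (14) is then $O(1/n)$. Replacing $\hat F_n([x,1])\bar Z/\hat\sigma$ by $G(x)$ changes (14) by $O(\sqrt L/n)$.

This proves (13) for almost every $x>x_0$, and left continuity extends it to all $x>x_0$. For $x\le x_0$, both sides of (13) are $1-O(L/n)$, the left side by monotonicity.

Differentiation gives $|G'(x)|=O(x^{-1/2})$ almost everywhere. The increment of $G$ over an interval $I$ is therefore $O(\sqrt{F(I)})$, and $G(0)=G(1)=0$. For $h=O(n)$ we also have $n^{-1/2}-(n+h)^{-1/2}=O(\sqrt h/n)$. Hence (13) transfers (12) from SAA to DRO, with $b^2=O(L)$. Regularity follows as in Proposition 2.

**Finite support.** If $F$ is a point mass, $P_t$ is constant for $t\ge2$. Otherwise let $y_1$ be the smallest support point. For $x\le y_1$ we have $v_t(x)=1$. For $x>y_1$, the variable $Z/(x-y_1)$ lies in $[0,1]$ and has variance bounded away from zero.

Thus $\zeta=O(n^{-1/2})$, and (14) gives (13) with $G$ bounded. Together with (12) for SAA, this yields the bound in Remark 1. ∎

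### Proof of Proposition 4

Demand is subexponential. By Bernstein's inequality, with probability at least $1-1/T$, the sum of the demands in every window of length $h$ is within $CL\sqrt h$ of its mean.

For $n\ge C'L^2$, the sample mean therefore lies in a fixed small neighborhood of the true mean. Between sample sizes $n$ and $n+h$, with $h=O(n)$, it changes by $O(L\sqrt h/n)$.

In each of the three families, the Hellinger distance $H=\|\sqrt f-\sqrt{f'}\|_2$ between two fitted densities or mass functions $f,f'$ is locally Lipschitz in their means. For the laws fitted in periods $t$ and $\tau$, this gives $H=O(L\sqrt{|t-\tau|}/\tau)$. The triangle inequality gives $|\sqrt{P_t(I)}-\sqrt{P_\tau(I)}|\le H$, also after clipping. Thus
$$|P_t(I)-P_\tau(I)|\le2H\sqrt{P_\tau(I)}+H^2.$$
This is (2) with $A=O(L^2)$. For $\tau\le A$, both conditions of Definition 1 are trivial.

Next, $\sup_{z\ge0}|(1+z/\nu)^{-\nu}-e^{-z}|=O(1/\nu)$, and $\Sigma_t/\nu_t$ is within $O(1/t)$ of the sample mean. The operational statistics and Bayesian beliefs thus differ from the exponential MLE belief by $O(1/t)$ on every interval. Such a perturbation preserves (2) up to a constant factor in $A$.

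Finally, in the exponential and normal cases, $P_t$ has atoms only at $0$ and $1$. For $t>A$, its density on $(0,1)$ is at least a constant $f_0>0$. The point $0$ cannot be a step. The point $1$ is not a step once $A>1/f_0$, because $P_t([1-A\delta,1))\ge f_0A\delta>\delta$. Hence $m=0$ is valid. In the Poisson case, the step condition holds trivially with $m=1$. ∎
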